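# When Do Rankings Guarantee Stability in Hedonic Games?

Claude

*Autonomous unpublished manuscript*

## Abstract

Peters and Elkind showed that a few axioms, linking rankings of individuals to preferences over coalitions, make it NP-hard to decide whether a hedonic game has a stable outcome. We ask when the rankings *guarantee* stability, in the sense that every game obeying the axioms has a non-empty core. For the axioms of their basic theorem, consistency on pairs and toxicity, this problem is coNEXP-complete, even if friendship is mutual and each agent has at most four friends. It remains so if preferences must also be responsive. It remains so for strict rankings if their axioms on triangles are added. With strict toxicity and at most three friends, the complexity drops to $\Pi_2^p$-complete. Consequently, neither the presence nor the absence of a guarantee has short certificates in general. Moreover, some polynomially representable class of games contains a counterexample to every false guarantee if and only if NEXP ⊆ P/poly.

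## 1 Introduction

In a hedonic game, agents are partitioned into coalitions, and each agent cares only about the coalition she joins [Bogomolnaia and Jackson, 2002]. An agent can easily report who her friends are and how she ranks them, but she can hardly report an order on all coalitions. An observer therefore typically knows the rankings, together with some qualitative facts about how they extend to coalitions.

Peters and Elkind [2015] showed how much can follow from such facts. Suppose that agents order pairs according to their rankings, and dislike coalitions with few friends and many enemies. Then any class of games that can efficiently realize all rankings in this way has an NP-hard core existence problem. Their reductions produce rankings for which the choice of extension is irrelevant: either one partition is stable under all extensions, or no extension has a stable partition.

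Most rankings need not fall into either case. Take three mutual friends, of whom 1 and 2 rank each other first. If all three prefer the grand coalition to the partition $\{\{1,2\},\{3\}\}$, then the grand coalition is stable. Otherwise that partition is stable. No single partition always works, yet the rankings guarantee that some partition does. How hard is it to recognize such guarantees?

We show that the problem is coNEXP-complete, already with four friends per agent. Thus the axioms that give simple causes of complexity admit no efficiently checkable characterization of the rankings that ensure stability. This conclusion needs no complexity assumption. Table 1 summarizes the results.

| Extensions allowed | $\le r$ friends | $\le r+1$ friends | $\le r+1$ friends, strict rankings |
|---|---|---|---|
| all $r$-extensions | | coNEXP-c. | |
| strictly toxic | $\Pi_2^p$-c. | coNEXP-c. | |
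| with the triangle properties | | coNEXP-c. | coNEXP-c. |
| strong (responsive) | | coNEXP-c. | coNEXP-c. |

*Table 1: Deciding whether mutual rankings guarantee a non-empty core, for fixed $r\ge3$ (see Section 3). The basic axioms of Peters and Elkind are the case $r=3$. Blank cells are not classified here.*

The closest work on hedonic games is that of Kerkmann et al. [2020], who study partitions that are stable for some, or for all, responsive extensions of given rankings. There the partition is chosen before the extension, whereas here it may depend on the extension. For a single additively separable game, core existence is $\Sigma_2^p$-complete [Woeginger, 2013], even with bounded degree [Peters, 2017]. If coalitions must be connected in a forest, the core is non-empty for all preferences [Demange, 2004; Igarashi and Elkind, 2016].

Our result has a relative outside game theory. Bridoux et al. [2022] prove that it is NEXP-complete to decide whether some Boolean network with a given signed interaction graph has no fixed point. The exponential freedom in their problem comes from vertices of large degree. Our degrees are bounded, and we must also control extensions that place large coalitions arbitrarily high.

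## 2 Preliminaries

A *hedonic game* on a finite set $N$ gives each agent $i$ a weak order $\succeq_i$ on the coalitions containing her. For a partition $\pi$, let $\pi(i)$ be the coalition of $i$. A non-empty coalition $T$ *blocks* $\pi$ if $T\succ_i\pi(i)$ for all $i\in T$. The *core* consists of the unblocked partitions, which we call *stable*. A coalition $S$ is *acceptable* if $S\succeq_i\{i\}$ for all $i\in S$. A partition into acceptable coalitions is *individually rational*. Every stable partition is individually rational.

A class of games is *polynomially representable* if its games have descriptions of length polynomial in $|N|$ from which any comparison $S\succeq_iT$ can be decided in polynomial time.

We reduce from SUCCINCT 3SAT, which is NEXP-complete [Papadimitriou, 1994, Chapter 20]. The variables of an instance $\varphi$ are the strings $x\in\{0,1\}^n$, where $n\ge2$. A *literal* is a string $(x,\beta)\in\{0,1\}^{n+1}$, and an assignment $f$ satisfies it if $f(x)=\beta$. The input is a circuit that maps a binary index to a clause of three literals, not necessarily distinct. The question is whether some $f$ satisfies all clauses.

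## 3 Properties of Preferences

A *profile* gives each agent $i$ a weak order $\ge_i$ on $N$. Her *friends* are the agents $j\ne i$ with $j\ge_i i$, and the remaining agents $j\ne i$ are her *enemies*. All profiles in this paper are *mutual*, so friendship is an undirected graph. A profile is *strict* if it has no ties. In our constructions, friends are always ranked strictly above the agent herself.

The following properties are due to Peters and Elkind. Each is required of every agent $i$.

*Consistent on pairs.* If each of $j,k$ is a friend of $i$ or $i$ herself, then $\{i,j\}\succeq_i\{i,k\}$ iff $j\ge_ik$.

*$\{a\text{-}b\}$-toxic.* If $S$ contains exactly $a$ friends and at least $b$ enemies of $i$, then $\{i\}\succeq_iS$. *Strict* toxicity requires $\{i\}\succ_iS$. *Weak* toxicity requires instead that $\{i,j\}\succ_iS$ for every friend $j$.

*The triangle properties.* Let $j,j',k,k'$ be friends of $i$.

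- Appreciation: if $j>_ik>_ik'$ are consecutive in her ranking, then $\{i,j,k'\}\succ_i\{i,j\}$.
- Monotonicity: if $j\ge_ij'>_ik>_ik'$, then $\{i,j,k\}\succ_i\{i,j',k'\}$.
- Intolerance: for $j\neq k$, adding one or more enemies to $\{i,j,k\}$ makes it strictly worse.

We also use a standard property that concerns coalitions of all sizes.

*Responsive.* Adding a friend makes a coalition strictly better, and adding an enemy makes it strictly worse. Replacing a friend $k$ by a friend $j$ makes it weakly better iff $j\ge_ik$.

Fix $r\ge3$. A game that is consistent on pairs with a profile is

- an ***$r$-extension*** if it is $\{0\text{-}1\}$-toxic and weakly $\{a\text{-}a\}$-toxic for $1\le a<r$;
- a ***strictly toxic $r$-extension*** if all these toxicity conditions hold in their strict form;
- a ***strong $r$-extension*** if it is responsive and strictly $\{a\text{-}1\}$-toxic for $0\le a<r$.

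Each notion implies the previous one, and strong extensions have the triangle properties. Theorem 1 of Peters and Elkind concerns 3-extensions. Their Theorem 3 concerns 4-extensions of strict profiles with the triangle properties.

## 4 Hardness Results

A *condition* $\mathcal P$ specifies which games are admitted for each profile. We assume that it can be tested in time $2^{\mathrm{poly}(|N|)}$ from complete preference tables, as is true of all properties above.

**CR-GUARANTEE FOR $\mathcal P$**
*Instance:* A mutual profile.
*Question:* Does every game admitted by $\mathcal P$ for this profile have a non-empty core?

The problem is in coNEXP: guess the tables of a counterexample, test $\mathcal P$, and inspect all partitions.

**Theorem 1.** *Fix $r\ge3$. Suppose that $\mathcal P$ admits all strong $r$-extensions and admits only $r$-extensions. Then CR-GUARANTEE FOR $\mathcal P$ is coNEXP-complete, even if each agent has at most $r+1$ friends.*

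*Remark 1.* For $2\le a<r$, weak $\{a\text{-}a\}$-toxicity may be replaced by weak $\{a\text{-}b\}$-toxicity for any fixed $b\ge1$. It suffices to use $g=2r+b$ in place of $g=2r$ in the proof.

The reduction uses ties in the rankings. The triangle properties allow us to remove them.

**Theorem 2.** *If, in addition, all games admitted by $\mathcal P$ have the triangle properties, then Theorem 1 holds for strict profiles.*

*Remark 2.* Theorem 2 also holds if we quantify only over admitted games without indifferences between coalitions. For a strict profile, breaking ties in a strong extension keeps it strong and keeps its core empty. In such games the core equals the strict core, so the result extends to the strict core.

With strict toxicity, one friend fewer brings the problem into the polynomial hierarchy.

**Theorem 3.** *Fix $r\ge3$. For profiles with at most $r$ friends per agent, CR-GUARANTEE for strictly toxic $r$-extensions is $\Pi_2^p$-complete. Hardness holds already with three friends per agent.*

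## 5 The Reductions

We prove Theorem 1 here, leaving two verifications to Appendices A and D. Theorems 2 and 3 are proved in Appendices B and C.

For each of the $2^n$ variables $x$ there will be a large coalition $S_x$, whose members have just enough friends to escape toxicity. An extension chooses a truth value for $x$ by deciding which members would leave $S_x$ for an outside offer. Each clause gives a partition that can be blocked in this way only by a true literal. An extension that tries to assign both values to a variable will create a stable partition.

### The checker

We first need a gadget that is stable only when a prescribed test succeeds. A *host* is a mutual profile on a set $B$ in which some agents are designated as *terminals*. Each terminal is a *port*, a *positive sensor* or a *negative sensor*. Let $Z$ be the set of ports.

A *state* is a pair $(U,O)$, where $U$ is a set of terminals and $O\subseteq Z$. Think of $U$ as the terminals in large coalitions and of $O$ as the ports that receive an offer. A state determines the following bits, called *signals*:

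- $[t\in U]$ for each positive sensor $t$;
- $[t\notin U]$ for each negative sensor $t$;
- $[z\notin O]$ and $[z\in O\cap U]$ for each port $z$.

A *test* is a monotone function $P$ of the vector $\sigma$ of signals, given in the form $\exists y\,C(\sigma,y)$ for a circuit $C$. We write $P(U,O)$ for its value at a state.

The ports, and certain agents of the gadget, are called *exposed*. Put $g=2r$. A coalition $T$ with $|T|\ge3$ is *dense* if

- every member has a friend in $T$, and
- every unexposed member has at least two friends in $T$, and at least $r$ if $|T|\ge g$.

**Lemma 1.** *Given a host and a test, we can add in polynomial time a set of* checker agents, *each with at most three friends. Each terminal $t$ gains one friend $t^\circ$, whom she ranks strictly first. Other host agents gain none, and the profile stays mutual. Moreover:*

*(a) Every dense coalition is contained in $B$.*

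*(b) If $P(U,O)$ holds, there is a matching $M$ of friends that covers all unexposed checker agents. The host agents it covers are exactly the sensors outside $U$ and the ports in $O\setminus U$, each such $t$ being matched to $t^\circ$. No two checker agents who are friends strictly prefer each other to their situation in $M$. For each port $z\notin O$, agent $z^\circ$ has her first choice.*

*(c) Let $\pi$ be stable in a game that is consistent on pairs. Suppose that each checker agent is alone or paired with a friend. Suppose the same of each terminal outside the set $U$ of terminals in coalitions of size at least three. Then $P(U,O)$ holds for some $O$ such that $\pi(z)\succeq_z\{z,z^\circ\}$ for all $z\in O\cap U$, and no port $z\notin O$ is paired with $z^\circ$.*

The proof is in Appendix A. Density is useful because of the next observation.

**Lemma 2.** *Let $|T|\ge3$.*

*(a) In an $r$-extension, let $\pi$ be individually rational, and suppose that each unexposed agent weakly prefers $\pi$ to some pair with a friend. If $T$ blocks $\pi$, then $T$ is dense.*

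*(b) In a strictly toxic $r$-extension, if $T$ is acceptable, then $T$ is dense.*

*Proof.* If $T$ is not dense, then some member has no friend in $T$, or some unexposed member has $a$ friends and at least $a$ enemies in $T$ with $1\le a<r$. In the case $|T|\ge g$, this uses $g-1-a\ge a$. Toxicity now gives both claims. ∎

### The host

Let $\varphi$ be an instance of SUCCINCT 3SAT. The ports are indexed by the pairs $(I,\tau)$, where $I$ is a set of three of the $n+1$ positions of a literal and $\tau\in\{0,1\}^I$. For a literal $\ell$, let $Z(\ell)$ consist of the ports $(I,\ell|_I)$ for all $I$. Then

$$Z(\ell)\subseteq Z(\ell_1)\cup Z(\ell_2)\cup Z(\ell_3)\ \Longrightarrow\ \ell\in\{\ell_1,\ell_2,\ell_3\}.\tag{1}$$

Indeed, if $\ell$ differs from all three, choose $I$ to contain a position of difference for each. This is a superimposed code in the sense of Kautz and Singleton [1964].

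Fix a connected $r$-regular graph of girth greater than $g$ [Erdős and Sachs, 1963], and delete an edge that lies on a cycle. A copy of the resulting graph is a *link*, and the endpoints of the deleted edge are its *ends*. A link is connected, and its ends are at distance at least $g$.

A link also has a vertex, other than its ends, whose removal leaves it connected. To see this, take a spanning tree containing all edges at a vertex of degree $r$. It has at least three leaves. Fix a leaf that is not an end and call it the *socket*.

Build a multigraph as follows.

1. Take a cycle on $2n(r-1)$ vertices, and give its edges multiplicities $1$ and $r-2$ alternately.
2. Add vertices $w_j,w'_j$ for $j=1,\dots,n$, called *keepers*. Join each keeper to $r-1$ cycle vertices, using every cycle vertex once.
3. Join $w_j$ and $w'_j$ by two parallel edges.

Replace each edge $uv$ by a link, joining one end to $u$ and the other to $v$. For one edge of the cycle, use a series of $2|Z|$ links instead. The sockets of every second link in this series are the ports.

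This is the friendship graph on $B$. Keepers have degree $r+1$, and all other agents have degree $r$. The girth is at least $g$. Any two ports are at distance at least $g$, since a path between them crosses a whole link.

Let $D_{j,0},D_{j,1}$ be the two links between $w_j$ and $w'_j$, and let $K$ be the set of agents in $B$ outside all these links. Give each keeper a *spouse* among her friends in $K$. A keeper and her spouse rank each other first. All agents of $B$ other than keepers, spouses and ports are sensors. One cycle vertex $h$ is a negative sensor, and the other sensors are positive. Choose a sensor $d_{j,\beta}$ in each $D_{j,\beta}$. Complete the rankings strictly and arbitrarily.

We apply Lemma 1 with the test that succeeds when at least one of the following holds.

- **(P1)** $h\notin U$, and for some clause $(\ell_1,\ell_2,\ell_3)$, no port of $Z(\ell_1)\cup Z(\ell_2)\cup Z(\ell_3)$ is in $O$.
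- **(P2)** For some $x$, we have $d_{j,x_j}\in U$ for all $j$, and $O\cap U$ meets both $Z(x,0)$ and $Z(x,1)$.
- **(P3)** For some $j$, both $d_{j,0}$ and $d_{j,1}$ are in $U$.

This test is monotone in the signals and has a polynomial-size description of the required form. The resulting profile is computed in polynomial time, and each agent has at most $r+1$ friends. Each agent of $B$ has a unique *favourite* friend: her spouse or keeper, or $t^\circ$ if she is a terminal $t$.

Let $\mathcal F$ consist of the unions of $K$ with a collection of links $D_{j,\beta}$ that includes at least one link for each $j$. Its minimal members are

$$S_x=K\cup D_{1,x_1}\cup\dots\cup D_{n,x_n},\qquad x\in\{0,1\}^n.$$

They all have the same size, and each member of $S_x$ has exactly $r$ friends in it.

**Lemma 3.** *Every dense coalition $T$ belongs to $\mathcal F$.*

*Proof.* By Lemma 1(a), $T\subseteq B$. A component of the friendship graph on $T$ either contains a cycle or is a tree with at least two leaves, which must be ports. In both cases $|T|\ge g$. Hence every member other than a port has at least $r$ friends in $T$. In particular, if a member is neither a port nor a keeper, all her friends in $B$ lie in $T$.

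Let $R$ be $K$ without the ports and keepers. It is connected, by the choice of sockets. We claim that $T$ meets $R$. All friends in $B$ of a port lie in $R$. A keeper has only two friends outside $R$, and $r\ge3$. A member of $D_{j,\beta}$ forces that whole link, and then $w_j$, into $T$. This proves the claim.

It follows that $T$ contains $R$ and all its neighbours in $B$, so $K\subseteq T$. Each $D_{j,\beta}$ is contained in $T$ or disjoint from it. Finally, $w_j$ has only $r-1$ friends in $K$, so $T$ contains at least one of her two links. ∎

### Empty core ⇒ Satisfiable

Fix any $r$-extension with an empty core. Call $S\in\mathcal F$ *active* if every port strictly prefers $S$ to being alone, and every other member strictly prefers $S$ to the pair with her favourite. Put

$$L(S)=\{z\in Z:\{z,z^\circ\}\succeq_zS\},\qquad L(\varnothing)=\varnothing .$$

**Lemma 4.** *Let $S$ be active or empty, and let $U$ be its set of terminals. Suppose that $P(U,O)$ holds and $O\cap L(S)=\varnothing$. Then there is an active $T$ with $O\cap L(T)=\varnothing$, such that $T\succ_hS$ if $S\ne\varnothing$.*

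*Proof.* Form a partition $\pi$ from the matching of Lemma 1(b) and the coalition $S$. If $S$ is empty, pair each keeper with her spouse instead. Leave everyone else alone.

This partition is individually rational. Every agent of $B\setminus Z$, and every port in $O$, weakly prefers it to the pair with her favourite. None of these agents is in a blocking pair. A port $z\notin O$ cannot block with $z^\circ$, who has her first choice, and her other friends lie in $B\setminus Z$. No two checker agents block, by Lemma 1(b) and $\{0\text{-}1\}$-toxicity. The latter also excludes all other pairs of enemies.

Since the core is empty, some $T$ with $|T|\ge3$ blocks $\pi$. By Lemmas 2(a) and 3, $T\in\mathcal F$. Its members, who include $h$ and all ports, strictly prefer $T$ to $\pi$. This gives all three conclusions. ∎

Define

$$f(x)=0\ \text{ if }Z(x,0)\subseteq L(S_x),\qquad f(x)=1\ \text{ otherwise}.\tag{2}$$

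**Lemma 5.** *Every clause contains a literal $(x,f(x))$ for which $S_x$ is active. In particular, $f$ satisfies $\varphi$.*

*Proof.* Take a clause $(\ell_1,\ell_2,\ell_3)$ and put $Y=Z(\ell_1)\cup Z(\ell_2)\cup Z(\ell_3)$. By (P1), Lemma 4 applies to the empty coalition with $O=Z\setminus Y$. So some active $S$ has $L(S)\subseteq Y$. Among all such coalitions, choose one that $h$ likes best.

Let $U$ be the set of terminals in $S$, and put $O=Z\setminus L(S)$. If $P(U,O)$ held, Lemma 4 would give an active $T\succ_hS$ with $L(T)\subseteq L(S)\subseteq Y$, contradicting our choice. So the test fails.

Failure of (P3) shows that $S=S_x$ for some $x$. Failure of (P2) shows that $L(S)$ contains $Z(x,0)$ or $Z(x,1)$. Hence $Z(x,f(x))\subseteq L(S)\subseteq Y$. By (1), the literal $(x,f(x))$ is in the clause. ∎

### Satisfiable ⇒ Empty core

Let $f$ satisfy $\varphi$. Appendix D gives explicit utilities for a strong $r$-extension with the following properties.

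- **(E1)** No member of $\mathcal F$ other than the $S_x$ is acceptable.
- **(E2)** A port $z\in Z(x,f(x))$ ranks $S_x$ strictly below $\{z,z^\circ\}$, but strictly above all other pairs and her singleton.
- **(E3)** Every other member of $S_x$ ranks it strictly above all pairs and her singleton.

Suppose that $\pi$ is stable. By Lemmas 2(b) and 3 and (E1), it consists of singletons, pairs of friends, and at most one coalition $S_x$. Let $(U,O)$ be given by Lemma 1(c).

If $S_x\in\pi$, then (P1) and (P3) fail, so (P2) holds for this $x$. Thus some $z\in Z(x,f(x))$ lies in $O\cap U$. Lemma 1(c) gives $S_x\succeq_z\{z,z^\circ\}$, contradicting (E2).

Otherwise $U=\varnothing$, so (P1) holds for some clause. This clause contains a true literal $(x,f(x))$. The ports $z\in Z(x,f(x))$ lie outside $O$, so they are not paired with $z^\circ$. By (E2) and (E3), $S_x$ blocks $\pi$, again a contradiction.

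Hence a satisfiable $\varphi$ yields a strong $r$-extension with an empty core, while for an unsatisfiable $\varphi$ every $r$-extension has a non-empty core. This proves Theorem 1. ∎

## 6 Applications

Throughout this section, $r\ge3$ is fixed and the admitted games are the $r$-extensions. A *counterexample* for a profile is an $r$-extension with an empty core.

**Certificates.** One might hope to characterize the guaranteeing profiles by a decomposition theorem, or by a list of obstructions such as odd preference cycles. No such characterization can have polynomial-size certificates that are checkable in polynomial time.

**Corollary 1.** *CR-GUARANTEE is neither in NP nor in coNP, even with at most $r+1$ friends per agent.*

*Proof.* Membership in coNP would give NEXP = NP, contradicting the nondeterministic time hierarchy theorem. Membership in NP would give coNEXP ⊆ NP, hence NP = coNP, and the same contradiction. ∎

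**Individually Rational Coalition Lists.** In the representation of Ballester [2004], each agent lists the coalitions that she weakly prefers to being alone. Counterexamples may need exponentially long lists.

**Corollary 2.** *For some $\delta>0$, there are arbitrarily large profiles with at most $r+1$ friends per agent that have a counterexample, but in which every counterexample has at least $2^{|N|^\delta}$ acceptable coalitions.*

*Proof.* For every $x$, let $\varphi$ have a clause consisting of three copies of $(x,0)$. This formula is satisfiable, and $|N|$ is polynomial in $n$. By Lemma 5, all $2^n$ coalitions $S_x$ are active, and hence acceptable, in every counterexample. ∎

**Polynomially representable classes.** Could some other succinct formalism express a counterexample whenever there is one? This turns out to be a question about circuit lower bounds.

**Corollary 3.** *There is a polynomially representable class that contains a counterexample for every mutual profile that has one if and only if NEXP ⊆ P/poly.*

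*Proof.* Suppose that NEXP ⊆ P/poly. We use the easy witness lemma [Impagliazzo et al., 2002; Williams, 2013]. Under this assumption, for every exponential-time verifier of a NEXP language, each yes-instance has an accepted witness encoded by the truth table of a polynomial-size circuit. Apply it to the verifier that reads a table of the rank of each coalition for each agent, and checks that the table is a counterexample. The games whose tables have circuits within the resulting size bound form the required class.

Conversely, suppose that such a class exists, and let $\varphi$ be satisfiable. The class contains a counterexample for the profile of $\varphi$. Given its description, the satisfying assignment (2) is computed by polynomially many preference comparisons. Thus every satisfiable instance has a satisfying assignment computed by a polynomial-size circuit. Trying all such circuits shows that NEXP = EXP.

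Now take a language in EXP, and a machine that on input $1^m$ writes down the language's truth table for length $m$ in time $2^{\mathrm{poly}(m)}$. Its Cook–Levin formula is a satisfiable instance of SUCCINCT 3SAT of size polynomial in $m$. Every satisfying assignment contains that truth table at efficiently computable addresses. Hence EXP ⊆ P/poly. ∎

## 7 Conclusions

Under the axioms of Peters and Elkind, four friends per agent suffice for the possible extensions of a profile to encode an exponentially long witness. Strengthening the axioms as far as responsiveness and strict toxicity does not make guarantees easier to recognize.

We have not classified the case of $r$ friends under weak toxicity, where an otherwise single agent may still join a large coalition in which she has few friends. The case of strict rankings without the triangle properties is also open, as is the guarantee problem for Nash and individual stability.

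## A Proof of Lemma 1

The checker combines familiar devices: computation by stable matchings [Mayr and Subramanian, 1992], choice by ties [Ronn, 1990], and an odd preference cycle as used by Peters and Elkind.

**The formula.** Introduce a variable $\sigma'_k$ for each signal $\sigma_k$. Convert $C(\sigma',y)$ to CNF using auxiliary variables, and add the clauses $\neg\sigma'_k\vee\sigma_k$. Since $P$ is monotone, the result is satisfiable for given signals exactly when $P$ holds. Each signal occurs once. By adding tautological clauses, we may assume that each variable occurs with both signs.

For each positive occurrence $\alpha$ and negative occurrence $\gamma$ of the same variable, introduce a variable $y_{\alpha\gamma}$. Replace occurrence $\alpha$ by $\bigwedge_\gamma y_{\alpha\gamma}$ and occurrence $\gamma$ by $\bigwedge_\alpha\neg y_{\alpha\gamma}$. This preserves satisfiability. In one direction, copy the old value to all the new variables. In the other, a positive and a negative occurrence are never both true, so set the old variable true iff one of its positive occurrences is true.

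Rewrite the result as a formula $\Psi$ of NOR gates with one or two inputs, without duplicating any input. The inputs of $\Psi$ are the signals, once each, and the two literals of each variable, once each.

**The agents.** A *node* is an agent with one or two *children* and one *parent*. These are her only friends. She ranks her children in order, and then her parent. She is *free* if she is not matched to a child. Being free will represent the value true.

A *selector* is an agent with two friends, both nodes, between whom she is indifferent. She is the only child of each.

- Each gate of $\Psi$ is a node whose children are the nodes representing its inputs.
- The two literals of a variable are represented by the two nodes of a selector.
- For a sensor $t$, there is a node $t^\circ$ with only child $t$. It represents the signal if $t$ is positive. If $t$ is negative, a one-input gate above $t^\circ$ does so.
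- For a port $z$, there is a selector with nodes $p_z,q_z$, and a node $z^\circ$ with first child $p_z$ and second child $z$. The node $z^\circ$ represents $[z\in O\cap U]$. A one-input gate above $q_z$ represents $[z\notin O]$.

Add a cycle $c_0,\dots,c_{2g}$ in which each agent prefers her successor to her predecessor. Make $c_0$ the parent of the output gate, whom she ranks first.

Finally, subdivide the edge from each node to her parent by a *wire* of $2g$ nodes with one child each. The *exposed* agents are the second children. They are the ports and the top nodes of the second input wires of two-input gates.

**Proof of (a).** Let $T$ be dense. If it contains an unexposed wire node, it contains both her friends, and by repetition the whole wire. Then $|T|\ge g$, although she has only $2<r$ friends. So $T$ contains no unexposed wire node. For the same reason it contains none of $c_1,\dots,c_{2g}$.

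Now $c_0$ and each node outside the wires has at most one possible friend in $T$. These agents are unexposed, so they are not in $T$. The selectors and the exposed wire nodes then have no friend in $T$. Hence $T\subseteq B$.

**Proof of (b).** Choose values of the variables that make $\Psi$ true. Match the selector of each variable to the node of its false literal. Match the selector of a port $z$ to $p_z$ if $z\in O$, and to $q_z$ otherwise.

Working upwards, match each remaining node to her best available child, if any. Here a node is available if she is free, and a terminal is available if she is outside $U$. Thus each gate and each wire node computes NOR, and each wire, having even length, transmits its input. By induction, every node representing a signal, literal or gate is free exactly when its value is true. In particular, $z^\circ$ takes her first child if $z\notin O$, takes $z$ if $z\in O\setminus U$, and is free if $z\in O\cap U$.

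Since $\Psi$ is true, the child of $c_0$ is free. Match her to $c_0$, and match $c_{2k-1}$ to $c_{2k}$ for $1\le k\le g$.

A free node is left unmatched only if she is a second child, so all unexposed checker agents are covered. A node who is not free prefers her partner to her parent. The parent of a free node is matched to her or to a better child. Selectors have a first choice, and so does one endpoint of each edge of the cycle. Hence no two checker friends strictly prefer each other.

**Proof of (c).** Each selector is paired, since otherwise she blocks with either of her nodes. The selectors thus determine values of the variables and a set $O$, as in (b).

Suppose that a node has an available child $u$. Then she is paired with $u$ or with a better child. Otherwise she blocks with $u$, who is either a free node left alone or a terminal outside $U$ who ranks her first. A node cannot be paired with an unavailable child. So, working upwards, $\pi$ follows the procedure in (b).

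In particular, no $z\notin O$ is paired with $z^\circ$. If $z\in O\cap U$, then $z^\circ$ is free and strictly prefers $z$ to her situation. Stability gives $\pi(z)\succeq_z\{z,z^\circ\}$.

If $c_0$ were not paired with her child, some agent of the odd cycle would be alone and would block with her predecessor. So the child of $c_0$ is free, $\Psi$ is true, and $P(U,O)$ holds. ∎

## B Proof of Theorem 2

Rank all enemies strictly, so that ties occur only at selectors. Following the triangle gadget of Peters and Elkind, replace each selector with nodes $p,q$ by two unexposed agents $s,s'$:

$$s:\ s'>p>q,\qquad s':\ s>q>p,$$
$$p:\ s>s'>\text{parent},\qquad q:\ s'>s>\text{parent}.$$

Call $\{s,s',p,q\}$ a *diamond*. Matching the selector to $p$ now means forming the triangle $\{s,s',p\}$, and likewise for $q$. Each of the four agents has three friends.

By appreciation and monotonicity, each member of either triangle strictly prefers it to all pairs with a friend. Moreover, $s$ strictly prefers the triangle with $p$, and $s'$ the triangle with $q$.

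As in Appendix A, a dense coalition $T$ contains no unexposed wire node. If it meets a diamond, the members of that diamond have no friends in $T$ outside it, so $T$ contains one of its triangles. If $T$ meets no diamond, Lemmas 1(a) and 3 apply unchanged.

**Empty core ⇒ Satisfiable.** Only the proof of Lemma 4 needs an addition. Suppose by symmetry that $\{s,s',p\}\in\pi$. None of its members is in a blocking pair. Let $T$ be a dense coalition meeting this diamond.

- If $p\in T$, then $T$ is the triangle of $p$, possibly with enemies of $p$ added. By intolerance, $p$ does not gain.
- If $p\notin T$, then intolerance gives $T\preceq_s\{s,s',q\}\prec_s\{s,s',p\}$.

So blocking coalitions of size at least three avoid the diamonds, and the proof continues as before.

**Satisfiable ⇒ Empty core.** Use the same utilities. An acceptable coalition of size at least three that meets a diamond is dense, so it contains $p$ or $q$ with only two friends. By strict $\{2\text{-}1\}$-toxicity it is a triangle. A stable partition contains one triangle of each diamond, since otherwise $\{s,s',p\}$ blocks. Each diamond therefore acts as a paired selector, and the proof of Lemma 1(c) and the rest of the argument apply. ∎

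## C Proof of Theorem 3

**Membership.** Call a coalition *viable* if none of the strict toxicity conditions applies to any of its members. A coalition that is not viable is unacceptable, so it neither occurs in a stable partition nor blocks an individually rational one. Any orders on the viable coalitions that are consistent on pairs extend to a strictly toxic $r$-extension, by placing all other coalitions last.

In a viable coalition of size at least $2r$, each member has $r$ friends. It is therefore a union of $r$-regular components of the friendship graph.

Suppose there are three such components $Q_0,Q_1,Q_2$, indexed modulo 3. Let the members of $Q_i$ rank $Q_i\cup Q_{i+1}$ first and $Q_i\cup Q_{i-1}$ second. A partition contains at most one of these three unions. If it contains none, each of them blocks. If it contains $Q_i\cup Q_{i+1}$, then $Q_{i+1}\cup Q_{i+2}$ blocks. So the answer is no.

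Otherwise there are only polynomially many viable coalitions. We must decide whether, for all orders on them that are consistent on pairs, there is a partition into viable coalitions that none of them blocks. This is a $\Pi_2^p$ question.

**Hardness.** Take a sentence $\forall x\,\exists y\,\psi(x,y)$ with $x\in\{0,1\}^n$. The host consists of $n$ disjoint triangles $\Delta_j$, all of whose agents are sensors. Choose a negative sensor $d_{j,0}$ and a positive sensor $d_{j,1}$ in each $\Delta_j$, and make the third sensor positive. The test asks for $x,y$ such that $\psi(x,y)$ holds and the signal of $d_{j,x_j}$ is true for each $j$. After applying Lemma 1, each agent has at most three friends.

If $U_x$ is the union of the $\Delta_j$ with $x_j=1$, then $P(U_x,\varnothing)$ holds iff $\exists y\,\psi(x,y)$. By Lemmas 2(b) and 1(a), an acceptable coalition of size at least three is a union of host triangles. By strict $\{2\text{-}2\}$-toxicity, it is a single triangle.

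Suppose the sentence is true, and fix an extension. Put $x_j=1$ iff each $t\in\Delta_j$ strictly prefers $\Delta_j$ to $\{t,t^\circ\}$. Form these triangles and the matching of Lemma 1(b) for $(U_x,\varnothing)$, leaving the other agents alone. This partition is individually rational, and no pair blocks it. Each triangle that is not formed has a member who would not gain from it. So the partition is stable.

Suppose instead that $x$ falsifies the sentence. For each $j$ with $x_j=1$, let the members of $\Delta_j$ rank it first. Put all other coalitions of size at least three, and all pairs of enemies, below the singletons. A stable partition would contain exactly the triangles with $x_j=1$. Lemma 1(c) would then give $P(U_x,\varnothing)$, a contradiction. ∎

## D Properties of the Extension

Fix an assignment $f$. Agent $i$ gives value $2r+2-k$ to the friends at the $k$-th level of her ranking. These values lie between $r+1$ and $2r+1$. Let $e^*=|S_x|-1-r$, which is the number of enemies that each member has in $S_x$. Put $\Lambda=(r+1)(2r+1)+1$ and $\varepsilon=1/(4(\Lambda+|N|))$.

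If $S\ni i$ contains $a$ friends of $i$, of total value $V$, and $e$ enemies, define

$$u_i(S)=\begin{cases}V&\text{if }e=0,\\ \theta_i(S)+\varepsilon(V-e)&\text{if }a\ge r\text{ and }1\le e\le e^*,\\ V-\Lambda e&\text{otherwise.}\end{cases}$$

Here $\theta_i(S)=2r+\tfrac32$, with one exception. We set $\theta_i(S)=2r+\tfrac12$ if $i$ is a port and, for some $x$ with $i\in Z(x,f(x))$, her enemies in $S$ are exactly her enemies in $S_x$. The exception requires $e=e^*$.

Since $V<\Lambda$, the third case is negative. Since $|\varepsilon(V-e)|<\tfrac14$, the second case lies strictly between $2r$ and $2r+2$.

*Consistent on pairs.* The singleton has utility $0$, and a pair with a friend has that friend's value.

*Strictly $\{a\text{-}1\}$-toxic for $a<r$.* These coalitions fall under the third case.

*Responsive.* Adding or exchanging a friend leaves the set of enemies unchanged. Within each case, utility is then strictly increasing in $V$. The only possible change of case is from the third to the second, when a friend is added, and this is an improvement.

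Now add an enemy. A move into the third case from another case lowers utility, and so does a move within it. A move from the first case to the second lowers it because $a\ge r$ gives $V\ge2r+2$. Within the second case, the smaller coalition has $e<e^*$, so $\theta_i$ cannot increase, while $V-e$ decreases.

*(E1).* In a member of $\mathcal F$ other than the $S_x$, agent $h$ has more than $e^*$ enemies, so her utility is negative.

*(E2) and (E3).* The enemies of a port in $S_x$ determine $x$. Hence a port in $Z(x,f(x))$ values $S_x$ strictly between $2r$ and $2r+1$, and every other member values it above $2r+1$. Each member values the pair with her favourite at $2r+1$, and all other pairs at most $2r$. ∎
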